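# Converse Bounds for Plane Matching on Grassmann Manifolds via a Harris Inequality for Complex Gaussians in Different Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In plane matching, a uniformly random $q$-plane in $\mathbb R^n$ or $\mathbb C^n$ is represented by the nearest of $K$ given $p$-planes. Dai, Liu and Rider bounded the least mean squared chordal distance from below by a volume argument and from above by random codes. For fixed $p$ and $n-q$, their bounds stay a constant factor apart however large $n$ is. We close this gap for $p<q$, in the complex case and in the real case with $n-q\ge2$. At high resolution no code saves more than $O(p^2/(q-p+1))$ bits over a random code. For fixed $p$ and $n-q$, the random-code bound is therefore asymptotically exact as $n,K\to\infty$. The main tool is a correlation inequality: for a complex Gaussian vector, Harris' inequality for monotone functions of the moduli of the coordinates remains true when each function uses its own orthonormal basis. A version for singular values determines the exact information rate of power on/off MIMO beamforming in i.i.d. Rayleigh fading, with $s$ beams and $K$ feedback messages, when there are at least $sK$ transmit antennas.

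## I. Introduction

The points of the *Grassmann manifold* $\mathcal G_{n,p}(\mathbb L)$ are the $p$-dimensional subspaces, or planes, of $\mathbb L^n$. Here $\mathbb L=\mathbb R$ or $\mathbb C$, and we put $\beta=1$ or $2$ accordingly. Dai, Liu and Rider [1], [2] introduced the *plane matching problem*, in which a uniform source in $\mathcal G_{n,q}(\mathbb L)$ is quantized by a code in $\mathcal G_{n,p}(\mathbb L)$. It arises in multi-antenna (MIMO) feedback, for instance when a receiver reports the code line closest to the row space of its channel [3].

Let $p\le q<n$ and $t=\beta p(n-q)$. A ball of small radius $\delta$ has volume about $c\delta^t$, with an explicit constant $c$. It is shown in [1] that, as $K\to\infty$, the least distortion of a code of size $K$ satisfies

$$
\frac{t}{t+2}(cK)^{-2/t}(1+o(1))\le D^*(K)\le \Gamma\Big(1+\frac2t\Big)(cK)^{-2/t}(1+o(1)).\tag{1}
$$

The left side corresponds to balls that tile the manifold, and the right side to a random code. Their ratio is $\Gamma(2+2/t)$, so (1) shows random codes to be asymptotically optimal only when $t\to\infty$. For $p<q$, however, a ball is a tube around a submanifold of codimension $t$, and $t$ can stay fixed while the manifold grows. It is then unclear which side of (1), if either, is correct.

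Several later papers treat this rate distortion tradeoff. Volume estimates for large complex Grassmann manifolds are inserted into the same union bound in [4], and general sources are considered in [5]. To our knowledge, the left side of (1) has remained the best high-resolution converse for $p<q$. General comparisons between minima of dependent and independent variables [6] also lose a constant factor. Hoehner and Kur [7] proved that random antipodal caps are asymptotically optimal partial coverings when $K\to\infty$ and $\ln K=o(\sqrt n)$. That is the real case $p=q=1$, where the uncovered region is governed by an intersection of slabs and Šidák's inequality applies. Here the uncovered region is the complement of a union of thin tubes, and random codes can be far from optimal: a configuration of Kunisky [8] beats them for real lines and hyperplanes (Example 4).

This paper shows that the right side of (1) is asymptotically correct, as $q\to\infty$ with $p$ fixed, whenever the source is not a real hyperplane. Specifically:

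1. Monotone functions of the coordinate moduli, or of the singular values, of a standard complex Gaussian vector are positively correlated even if each uses different orthonormal coordinates (Theorem 1). No convexity is needed.
2. Let $p<q$, and let $\mathbb L=\mathbb C$ or $n-q\ge2$. For every $K$,
$$D^*(K)\ge\Gamma\Big(1+\frac2t\Big)(\kappa cK)^{-2/t},\qquad \kappa=\prod_{i=1}^p\frac{q+2/\beta}{q-i+1}$$
(Theorem 2). The factor $\kappa$ does not depend on $n$ and tends to $1$ when $p^2/q\to0$.
3. Fix $p$ and $n-q$, with $n-q$ even if $\mathbb L=\mathbb R$. Random codes are optimal up to a factor $1+O(1/n)$, uniformly over all code sizes (Theorem 3).
4. The MIMO information rate that is approximated in [1] is bounded above for every number of transmit antennas. The bound is attained when each codeword can be given its own antennas (Theorem 4).

Section II fixes notation. Section III states the correlation inequality, Section IV the quantization bounds, and Section V the MIMO application. Section VI concludes, and the longer proofs are in the Appendix.

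## II. Preliminaries

### A. Metric and Measure

For a plane $P$, let $\mathbf P$ be a matrix whose columns are an orthonormal basis of $P$, and let $\Pi_P$ be the orthogonal projection onto $P$. All matrix norms are Frobenius norms. If $\dim P=p\le\dim W$ and $\theta_1,\dots,\theta_p$ are the principal angles between $P$ and $W$, the chordal distance is given by

$$d_c^2(P,W)=\sum_{j=1}^p\sin^2\theta_j=\|\Pi_{W^\perp}\mathbf P\|^2 .$$

"Uniform" refers to the invariant probability measure. Let $p\le m=\dim W<n$, with one of $P,W$ uniform and the other fixed. Then the $\sin^2\theta_j$ are distributed as the eigenvalues of $\mathbf Z^\dagger\mathbf Z$, where $\mathbf Z$ is an $(n-m)\times p$ block of a Haar orthogonal or unitary matrix. This block has Lebesgue density

$$
\pi^{-\beta p(n-m)/2}\prod_{i=1}^p\frac{\Gamma(\frac\beta2(n-i+1))}{\Gamma(\frac\beta2(m-i+1))}\;\det(\mathbf I-\mathbf Z^\dagger\mathbf Z)^{\frac\beta2(m-p+1)-1}\tag{2}
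$$

on $\{\mathbf Z^\dagger\mathbf Z\prec\mathbf I\}$; see [9], [10]. Taking $m=q$ and $\mathbf Z$ near $0$ gives the constant in (1):

$$
c=\frac1{\Gamma(1+t/2)}\prod_{i=1}^p\frac{\Gamma(\frac\beta2(n-i+1))}{\Gamma(\frac\beta2(q-i+1))}.\tag{3}
$$

This agrees with both branches of [2, Theorem 1]. Two of the four branches printed in the 2006 version of [1] differ from it, and we use (3) throughout.

### B. The Plane Matching Problem

Let $Q$ be uniform in $\mathcal G_{n,q}(\mathbb L)$. The distortion of a code $\mathcal C\subset\mathcal G_{n,p}(\mathbb L)$ is

$$D(\mathcal C)=\mathrm E\min_{P\in\mathcal C}d_c^2(P,Q).$$

Let $D^*(K)$ be its infimum over codes of size $K$, and let $D_{\rm rand}(K)$ be its mean over $K$ independent uniform codewords. The upper bound in (1) is proved in [1] for $D_{\rm rand}(K)$. Finally, $K^*(D)$ is the least size of a code with distortion at most $D$, and $K_{\rm rand}(D)$ is the least $K$ with $D_{\rm rand}(K)\le D$.

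## III. Monotone Events in Different Bases

Linear forms $\mathbf z\mapsto\mathbf u_j^\dagger\mathbf z$ on $\mathbb C^N$ are called *orthonormal coordinates* if the $\mathbf u_j$ are orthonormal. They need not span the space. A *profile* is a map $\sigma:\mathbb C^N\to[0,\infty)^l$ of one of two kinds.

- **(a)** $\sigma(\mathbf z)$ lists the squared moduli of $l$ orthonormal coordinates.
- **(b)** $\sigma(\mathbf z)$ lists, in decreasing order, the $l=\min(a,a')$ squared singular values of an $a\times a'$ matrix whose $aa'$ entries are orthonormal coordinates.

**Theorem 1.** *Let $\mathbf g\in\mathbb C^N$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\sigma_1,\dots,\sigma_K$ be arbitrary profiles. Let $\phi_1,\dots,\phi_K$ be bounded nonnegative Borel functions, either all nondecreasing or all nonincreasing in every variable. Then*

$$\mathrm E\prod_{i=1}^K\phi_i(\sigma_i(\mathbf g))\ \ge\ \prod_{i=1}^K\mathrm E\,\phi_i(\sigma_i(\mathbf g)).$$

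*Proof.* See Appendix A. ∎

The next corollary is all that Section IV needs.

**Corollary 1.** *For any complex matrices $\mathbf A_i$ with $N$ columns and any real numbers $x_i$,*

$$\Pr\big(\|\mathbf A_i\mathbf g\|^2>x_i\text{ for all }i\big)\ge\prod_i\Pr\big(\|\mathbf A_i\mathbf g\|^2>x_i\big).$$

*Proof.* In an eigenbasis of $\mathbf A_i^\dagger\mathbf A_i$, the function $\|\mathbf A_i\mathbf z\|^2$ is nondecreasing in a profile of kind (a). ∎

**Example 1.** If all the $\sigma_i$ are the same profile of kind (a), Theorem 1 is Harris' inequality [11]. For indicators of symmetric convex sets it is covered by the Gaussian correlation inequality of Šidák [12] and Royen [13]. For three or more events, that inequality does not pass to complements, which are the sets in Corollary 1.

**Example 2.** The real analogue of Theorem 1 is false. Let $A=\{\mathbf x\in\mathbb R^2:\min(|x_1|,|x_2|)\le\delta\}$, and let $A'$ be its rotation by $\pi/4$. The intersection has area $8\delta^2\int_{\pi/8}^{\pi/4}\csc^2\theta\,d\theta=8\sqrt2\,\delta^2$. Its Gaussian measure is thus at most $8\sqrt2\,\delta^2/(2\pi)$. The product of the measures of $A$ and $A'$ is asymptotic to $16\delta^2/(2\pi)$ as $\delta\to0$.

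The closest complex results known to us are Ball's complex plank theorem [14] and the inequality of Barthe and Cordero-Erausquin [15]. The first finds a point outside given neighborhoods of complex hyperplanes. The second gives positive correlation of circularly symmetric plurisubharmonic functions, a class that contains no nonconstant indicator.

The proof of Theorem 1 replaces each event by a polynomial ideal whose Hilbert series approximates its probability. Dimensions do not depend on a choice of basis, and for Hilbert series the inequality has a short algebraic proof. The ingredients are borrowed:

- Reduction to the diagonal is classical [16].
- Nie and Wang [17] apply the FKG inequality to Hilbert functions, and Caviglia and Murai [18] study Hilbert functions of intersections of ideals in general coordinates.
- The concentration of a space of polynomials on an "allowed region" is familiar from the work of Shiffman and Zelditch [19].

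## IV. Quantization Bounds

### A. The Rate Distortion Tradeoff

**Theorem 2.** *Let $1\le p<q<n$. Suppose that $\mathbb L=\mathbb C$, or that $\mathbb L=\mathbb R$ and $n-q\ge2$. Then for every $K\ge1$,*

$$
D^*(K)\ge\Gamma\Big(1+\frac2t\Big)(\kappa cK)^{-2/t},\qquad\kappa=\prod_{i=1}^p\frac{q+2/\beta}{q-i+1}.\tag{4}
$$

*Proof.* See Appendix B. ∎

Here is the idea. First reveal a random plane $W\supset Q$ with two more real dimensions than $Q$. The position of $Q$ inside $W$ can then be described by one complex Gaussian vector, even when $\mathbb L=\mathbb R$. By Corollary 1, the resulting Gaussian versions of the $K$ distances are at least as likely to be all large as if they were independent. Averaging over $W$ gives a tail bound $\exp(-\kappa cKx^{t/2})$, in place of the union bound $1-cKx^{t/2}$ behind (1).

**Corollary 2.** *Under the assumptions of Theorem 2, with $n,p,q$ fixed,*

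$$\limsup_{D\to0}\ \log_2\frac{K_{\rm rand}(D)}{K^*(D)}\le\log_2\kappa\le\frac{p(p+3)}{2(q-p+1)}\log_2e .$$

*Proof.* Put $K_0=c^{-1}(\Gamma(1+2/t)/D)^{t/2}$. Then $K^*(D)\ge K_0/\kappa$ by (4), and $K_{\rm rand}(D)\le(1+o(1))K_0$ by (1). Also $\ln\kappa\le\sum_{i=1}^p(i+1)/(q-p+1)$. ∎

For comparison, (1) leaves a gap of $\frac t2\log_2\Gamma(2+2/t)$ bits. Since $\ln\Gamma$ is convex and $\Gamma(2)=1$, this gap is at least $\Gamma'(2)\log_2e>0.6$ bits for all parameters. Hence (4) improves the lower bound in (1) whenever $\kappa\le3/2$. For codes of lines, this holds from $q=2$ in the complex case and from $q=4$ in the real case.

### B. Random Codes of Arbitrary Size

Let $\omega_t(K)$ be the expected minimum of $K$ independent gamma variables with shape $t/2$ and scale $1$.

**Theorem 3.** *Let $1\le p<q<n$, $K\ge1$ and $\eta=\frac\beta2(q-p+1)-1$.*

1. *If $\eta>0$, then $D_{\rm rand}(K)\le\omega_t(K)/\eta$.*
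2. *If $\mathbb L=\mathbb C$, or if $\mathbb L=\mathbb R$ and $n-q$ is even, then $D^*(K)\ge2\omega_t(K)/(\beta n)$.*

*When both parts apply, $D_{\rm rand}(K)/D^*(K)\le n/(q-p+1-2/\beta)$ for every $K$.*

*Proof.* See Appendix C. ∎

**Corollary 3.** *Fix $p$ and $n-q\ge1$, with $n-q\ge2$ if $\mathbb L=\mathbb R$. As $n$ and $K$ tend to infinity in any manner,*

$$D^*(K)\sim D_{\rm rand}(K)\sim\Gamma\Big(1+\frac2t\Big)(cK)^{-2/t}\sim\frac{2}{\beta n}\,\Gamma\Big(1+\frac2t\Big)\Big(\frac{\Gamma(1+t/2)}{K}\Big)^{2/t}.$$

*Proof.* We have $\kappa\to1$, $\eta\sim\beta n/2$, and $c\,\Gamma(1+t/2)\sim(\beta n/2)^{t/2}$ by (3). Theorem 2 gives the lower bound.

For the upper bound, write $\omega_t(K)=\int_0^\infty(1-F(y))^Kdy$, where the gamma distribution function $F$ satisfies

$$e^{-y}y^{t/2}\le\Gamma(1+t/2)F(y)\le y^{t/2}.$$

The range $y>1$ contributes an amount exponentially small in $K$. On $y\le1$, substitute $y=K^{-2/t}u$ and use dominated convergence. This gives $\omega_t(K)\sim\Gamma(1+2/t)(\Gamma(1+t/2)/K)^{2/t}$. Now apply part 1 of Theorem 3. ∎

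In this regime the lower bound in (1) is too small by exactly the factor $\Gamma(2+2/t)$, and the upper bound cannot be improved. Two examples show the limits of Theorem 2.

**Example 3.** Let $\mathbb L=\mathbb C$, $p=1$ and $q=n-1\ge2$. Then $t=2$ and $\kappa c=n$, so (4) reads $D^*(K)\ge1/(nK)$. Write the unit normal of $Q$ as $\mathbf g/\|\mathbf g\|$, which is independent of $\|\mathbf g\|$. For $K\le n$, the first $K$ coordinate axes have distortion $\mathrm E\min_{i\le K}|g_i|^2/\mathrm E\|\mathbf g\|^2=1/(nK)$. So (4) holds with equality.

**Example 4.** Let $\mathbb L=\mathbb R$, $p=1$ and $q=n-1$, so that $t=1$. By [8, Section 2], $K$ equally spaced lines in a fixed two-dimensional plane have distortion

$$\frac1n\Big(1-\frac K\pi\sin\frac\pi K\Big)\sim\frac{\pi^2}{6nK^2}.$$

Here $c^2\sim2n/\pi$, so the random-code expression $2(cK)^{-2}$ is asymptotic to $\pi/(nK^2)$. This is larger by the factor $6/\pi$. The restriction on real sources in Theorem 2 therefore cannot simply be removed.

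## V. An Application to MIMO Systems with Finite Rate Feedback

We use the model of [1]. The channel $\mathbf H$ is an $L_R\times L_T$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries, known at the receiver. The receiver feeds back the index of one of $K=2^{R_{\rm fb}}$ matrices $\mathbf P_i\in\mathbb C^{L_T\times s}$ with orthonormal columns. Each of the $s$ beams has power $P_{\rm on}$. The best information rate is

$$\mathcal I=\max_{\mathbf P_1,\dots,\mathbf P_K}\mathrm E\max_i\ \ln\det\big(\mathbf I+P_{\rm on}\mathbf H\mathbf P_i\mathbf P_i^\dagger\mathbf H^\dagger\big).$$

In [1] this quantity is approximated through the chordal distortion. Profiles of kind (b) let us treat it directly.

**Theorem 4.** *Let $\psi(\mathbf X)$ be a Borel function of the singular values of an $L_R\times s$ matrix $\mathbf X$, nondecreasing in each of them. Let $F$ be the distribution function of $\psi(\mathbf X)$ when $\mathbf X$ has i.i.d. $\mathcal{CN}(0,1)$ entries. For every $L_T\ge s$, every codebook and every $x$,*

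$$\Pr\big(\max_i\psi(\mathbf H\mathbf P_i)\le x\big)\ge F(x)^K,\qquad\Pr\big(\min_i\psi(\mathbf H\mathbf P_i)>x\big)\ge(1-F(x))^K .$$

*If $L_T\ge sK$, both are equalities when the $\mathbf P_i$ select disjoint groups of $s$ antennas. In particular, for independent copies $\mathbf X_i$ of $\mathbf X$,*

$$\mathcal I\le\mathrm E\max_{i\le K}\ \ln\det\big(\mathbf I+P_{\rm on}\mathbf X_i\mathbf X_i^\dagger\big),$$

*with equality when $L_T\ge sK$.*

*Proof.* The entries of $\mathbf H\mathbf P_i$ are orthonormal coordinates of $\mathbf H$, so its squared singular values form a profile of kind (b). Apply Theorem 1 to the indicators of $\{\psi\le x\}$, and then to those of $\{\psi>x\}$. Disjoint antenna groups make the matrices $\mathbf H\mathbf P_i$ independent. For the last claim, take $\psi(\mathbf X)=\ln\det(\mathbf I+P_{\rm on}\mathbf X\mathbf X^\dagger)$ and integrate the tail probability of the maximum. ∎

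Thus, when $L_T\ge sK$, one codebook maximizes the information rate and minimizes the outage probability, at every power and every target rate. Further transmit antennas give no gain.

For $\min(s,L_R)=1$, the bound on $\mathcal I$ already follows from [13]. For $\min(s,L_R)\ge2$, the relevant sublevel sets need not be convex: the midpoint of $\mathrm{diag}(a,0)$ and $\mathrm{diag}(0,a)$ has a larger log-determinant than either once $P_{\rm on}a^2>8$.

There are two further consequences.

- With $\psi(\mathbf X)=\|\mathbf X\|^2$, the second inequality concerns steering beams away from a receiver. No codebook has mean leakage $\mathrm E\min_i\|\mathbf H\mathbf P_i\|^2$ below $\omega_{2sL_R}(K)$, whatever the value of $L_T$.
- Antenna combining [3] is plane matching with $p=1$, $q=L_R$ and $n=L_T$. For $2\le L_R<L_T$, Corollary 2 shows that optimizing the codebook saves at most $\log_2(1+1/L_R)+o(1)$ feedback bits over a random one, as the mean quantization error tends to zero.

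## VI. Conclusion

For fixed $p$ and $n-q$, the random-code bound of [1] is the true asymptotic distortion of plane matching, over $\mathbb C$ and, when $n-q\ge2$, over $\mathbb R$. The reason is a form of Harris' inequality that holds across different orthonormal bases of a complex space. Real hyperplane sources with $p\ge2$ are not covered. The exact high-resolution constant for fixed $n$ is also left open, since Theorem 2 determines it only within the factor $\kappa^{2/t}$.

## Appendix

### A. Proof of Theorem 1

Let $R=\mathbb C[z_1,\dots,z_N]$. For a homogeneous ideal $I=\bigoplus_dI_d$ and $0<\xi<1$, define

$$h_I(\xi)=(1-\xi)^N\sum_{d\ge0}\dim(I_d)\,\xi^d .$$

Then $0\le h_I\le h_R=1$.

**Lemma 1.** *For homogeneous ideals $I,J$ and every $0<\xi<1$,*

$$1-h_{I+J}\ge(1-h_I)(1-h_J),\qquad h_{I\cap J}\ge h_Ih_J .$$

*Proof.* If $A$ is a quotient of a polynomial ring by a homogeneous ideal, put $H_A=\sum_d\dim(A_d)\xi^d<\infty$. For any linear form $\ell$,

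$$\dim(A/\ell A)_d\ge\dim A_d-\dim A_{d-1},$$

and hence $H_{A/\ell A}\ge(1-\xi)H_A$.

Start with $A=(R/I)\otimes_{\mathbb C}(R/J)$, for which $H_A=H_{R/I}H_{R/J}$. Divide successively by the $N$ linear forms $z_j\otimes1-1\otimes z_j$. The result is $R/(I+J)$, so

$$H_{R/(I+J)}\ge(1-\xi)^NH_{R/I}H_{R/J}.$$

Multiplying by $(1-\xi)^N$ gives the first inequality. The second follows from it and the identity $h_{I\cap J}=h_I+h_J-h_{I+J}$. ∎

Give $R$ the inner product $\langle f,f'\rangle=\mathrm E f(\mathbf g)\overline{f'(\mathbf g)}$. In any complete system of orthonormal coordinates, the monomials $\mathbf z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Define

$$\rho_I(\mathbf z)=e^{-\|\mathbf z\|^2}\sum_{d\ge0}\ \sum_{f\in\mathcal B_d}|f(\mathbf z)|^2,$$

where $\mathcal B_d$ is an orthonormal basis of $I_d$. The inner sum does not depend on the choice of $\mathcal B_d$.

**Lemma 2.** *If $I\subset J$, then $0\le\rho_I\le\rho_J\le1$. For every $\tau>0$,*

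$$\mathrm E\,\rho_I(\sqrt\tau\,\mathbf g)=h_I\Big(\frac\tau{1+\tau}\Big).$$

*Proof.* An orthonormal basis of $I_d$ extends to one of $J_d$, and the monomial basis shows that $\rho_R=1$. This proves the first claim. If $f$ is homogeneous of degree $d$ and has norm one, rescaling the Gaussian integral gives

$$\mathrm E\big[e^{-\tau\|\mathbf g\|^2}|f(\sqrt\tau\,\mathbf g)|^2\big]=\tau^d(1+\tau)^{-d-N}=(1-\xi)^N\xi^d,\qquad\xi=\frac\tau{1+\tau}.$$

Sum over the bases. ∎

Call a Borel set $U\subset[0,\infty)^l$ an *upper set* if its indicator is nondecreasing in every variable.

**Lemma 3.** *For every profile $\sigma$ and upper set $U$, there are homogeneous ideals $J_\tau$ such that, for almost every $\mathbf z$,*

$$\lim_{\tau\to\infty}\rho_{J_\tau}(\sqrt\tau\,\mathbf z)=\mathbf 1\{\sigma(\mathbf z)\in U\}.$$

*Proof.* If $\mathbf x\in\overline U$ and $\epsilon>0$, then $\mathbf x+\epsilon(1,\dots,1)$ is interior to $U$. Each line in this direction therefore meets $\partial U$ at most once, so $\partial U$ is Lebesgue null. For both kinds of profile, $\sigma(\mathbf g)$ has a density. Hence $\sigma(\mathbf z)\notin\partial U$ for almost every $\mathbf z$.

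It now suffices to construct $J_\tau$ such that

$$\rho_{J_\tau}(\sqrt\tau\,\mathbf z)=\Pr(\Lambda/\tau\in U),\tag{5}$$

where $\Lambda$ is a random vector, depending on $\tau$ and $\mathbf z$, with $\Lambda/\tau\to\sigma(\mathbf z)$ in probability.

*Kind (a).* Choose orthonormal coordinates with $\sigma(\mathbf z)=(|z_1|^2,\dots,|z_l|^2)$. Let $J_\tau$ be spanned by the monomials $\mathbf z^\alpha$ with $(\alpha_1,\dots,\alpha_l)/\tau\in U$. This is an ideal because $U$ is an upper set. Equation (5) holds with independent Poisson variables $\Lambda_j$ of means $\tau|z_j|^2$. Chebyshev's inequality gives the required convergence.

*Kind (b).* Write $\mathbf z=(\mathbf X,\mathbf w)$, where $\mathbf X$ is the given matrix and $\mathbf w$ lists the remaining orthonormal coordinates. The Cauchy decomposition is an orthogonal sum $\mathbb C[\mathbf X]=\bigoplus_\lambda R_\lambda$ over partitions $\lambda$ with at most $l$ parts, where $R_\lambda$ is homogeneous of degree $|\lambda|$. Let $s_\lambda$ be the Schur polynomial, and let $n_\lambda$ be the number of standard Young tableaux of shape $\lambda$. We use three known facts.

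- Multiplication by an entry of $\mathbf X$ maps $R_\lambda$ into the sum of the $R_{\lambda'}$ for which $\lambda'$ is $\lambda$ with one box added (Pieri's rule; see [20]).
- The sum of $|f(\mathbf X)|^2$ over an orthonormal basis of $R_\lambda$ equals $n_\lambda s_\lambda(\sigma(\mathbf z))/|\lambda|!$ [21].
- For a probability vector $\mathbf y=(y_1\ge\dots\ge y_l)$, the numbers $n_\lambda s_\lambda(\mathbf y)$ with $|\lambda|=d$ form a probability distribution. Under it, $\lambda/d\to\mathbf y$ in probability as $d\to\infty$ [22].

By the first fact,

$$J_\tau=\Big(\bigoplus_{\lambda/\tau\in U}R_\lambda\Big)\otimes\mathbb C[\mathbf w]$$

is a homogeneous ideal. We may assume $\mathbf X\ne0$. By the second fact, (5) holds for the following random partition $\Lambda$. Its size is Poisson with mean $\tau\|\mathbf X\|^2$, and given its size it has the distribution in the third fact, with $\mathbf y=\sigma(\mathbf z)/\|\mathbf X\|^2$. Then $|\Lambda|/\tau\to\|\mathbf X\|^2$ and $\Lambda/|\Lambda|\to\mathbf y$ in probability, as required. ∎

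Now let $U_1,\dots,U_K$ be upper sets, and put $A_i=\{\sigma_i(\mathbf g)\in U_i\}$. Let $J_i=J_{i,\tau}$ be the ideals from Lemma 3, and write $\rho_i=\rho_{J_i}(\sqrt\tau\,\mathbf g)$. Lemma 2 and repeated use of Lemma 1, at $\xi=\tau/(1+\tau)$, give

$$\mathrm E\min_i\rho_i\ \ge\ h_{J_1\cap\dots\cap J_K}\ \ge\ \prod_ih_{J_i}=\prod_i\mathrm E\rho_i$$

and

$$\mathrm E\min_i(1-\rho_i)\ \ge\ 1-h_{J_1+\dots+J_K}\ \ge\ \prod_i(1-h_{J_i})=\prod_i\mathrm E(1-\rho_i).$$

Let $\tau\to\infty$. By Lemma 3 and dominated convergence,

$$\Pr\Big(\bigcap_iA_i\Big)\ge\prod_i\Pr(A_i),\qquad\Pr\Big(\bigcap_iA_i^c\Big)\ge\prod_i\Pr(A_i^c).$$

Finally, write $\phi_i=\int_0^\infty\mathbf 1\{\phi_i>u_i\}\,du_i$. The sets $\{\phi_i>u_i\}$ are all upper sets or all complements of upper sets. Integrating the corresponding inequality over $u_1,\dots,u_K$ proves the theorem. ∎

### B. Proof of Theorem 2

We need two lemmas. For a plane $W\subset\mathbb L^n$, let $W_{\mathbb C}$ denote its complex span in $\mathbb C^n$.

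**Lemma 4.** *Let $\dim W=m$, and let $k\ge1$ be an integer with $2k/\beta<m$. Let $\mathbf g_1,\dots,\mathbf g_k$ be independent standard complex Gaussian vectors in $W_{\mathbb C}$. Let $S$ be their span if $\mathbb L=\mathbb C$, and the real span of their real and imaginary parts if $\mathbb L=\mathbb R$. Then $S$ is a uniform subspace of $W$ of dimension $2k/\beta$, and for every plane $P\subset\mathbb L^n$,*

$$\mathrm E\Big[\sum_{j=1}^k\|\mathbf P^\dagger\mathbf g_j\|^2\,\Big|\,S\Big]=\frac{\beta m}2\,\|\Pi_S\mathbf P\|^2 .$$

*Proof.* The first claim follows from invariance of the Gaussian law. Let $\mathbf M$ be $\sum_j\mathbf g_j\mathbf g_j^\dagger$ if $\mathbb L=\mathbb C$, and the real part of this matrix if $\mathbb L=\mathbb R$. In both cases $\mathbf M$ has range $S$, and

$$\sum_j\|\mathbf P^\dagger\mathbf g_j\|^2=\mathrm{tr}(\mathbf P^\dagger\mathbf M\mathbf P).$$

Given $S$, the law of $\mathbf M$ is invariant under the linear isometries of $S$. So $\mathrm E[\mathbf M\mid S]$ is a multiple of $\Pi_S$. The trace $\sum_j\|\mathbf g_j\|^2$ has mean $km$. It is independent of $S$, because $S$ depends only on the direction of $(\mathbf g_1,\dots,\mathbf g_k)$. The multiple is therefore $km/(2k/\beta)=\beta m/2$. ∎

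**Lemma 5.** *Let $E_1,\dots,E_p$ be independent exponential variables of mean one, and let $w_1,\dots,w_p>0$. For every real $y$,*

$$\Pr\Big(\sum_jw_jE_j>y\Big)\ge\exp\Big(-\frac{y_+^p}{p!\,w_1\cdots w_p}\Big).$$

*Proof.* We may assume $y>0$. The simplex $\{\mathbf x\ge0:\sum_jw_jx_j\le y\}$ has volume $v=y^p/(p!\prod_jw_j)$. The joint density of the $E_j$ is $e^{-\sum_jx_j}$. Among subsets of the orthant with volume $v$, the most probable is thus $\{\sum_jx_j\le y_0\}$, where $y_0^p/p!=v$. The hazard rate of $\sum_jE_j$ at $u$ is

$$\frac{u^{p-1}/(p-1)!}{\sum_{j=0}^{p-1}u^j/j!}\le\frac{u^{p-1}}{(p-1)!}.$$

Integrating it over $[0,y_0]$ gives $\Pr(\sum_jE_j>y_0)\ge e^{-v}$. ∎

*1) Reduction to a Gaussian vector.* Put $m=q+2/\beta$ and $\nu=\beta m/2$. The assumptions guarantee $m\le n$. Draw $W$ uniformly from $\mathcal G_{n,m}(\mathbb L)$. Given $W$, draw $\mathbf g$ and $S$ as in Lemma 4 with $k=1$.

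The plane $Q=W\cap S^\perp$ has an invariant law, so it is uniform in $\mathcal G_{n,q}(\mathbb L)$. Since $Q^\perp=W^\perp\oplus S$,

$$d_c^2(P,Q)=d_c^2(P,W)+\|\Pi_S\mathbf P\|^2 .$$

Define

$$Y_P=d_c^2(P,W)+\nu^{-1}\|\mathbf P^\dagger\mathbf g\|^2 .$$

Lemma 4 gives $\mathrm E[Y_P\mid W,S]=d_c^2(P,Q)$. For any code $\mathcal C$ of size $K$, it follows that

$$D(\mathcal C)=\mathrm E\min_{P\in\mathcal C}\mathrm E[Y_P\mid W,S]\ \ge\ \mathrm E\min_{P\in\mathcal C}Y_P.\tag{6}$$

*2) The correlation inequality.* Condition on $W$. Let $\theta_j$ be the principal angles between $P$ and $W$, and let $\mathbf u_j\in W$ be the corresponding orthonormal principal vectors. Almost surely all the $\cos\theta_j$ are positive, and

$$\|\mathbf P^\dagger\mathbf g\|^2=\sum_{j=1}^p\cos^2\theta_j\,|\mathbf u_j^\dagger\mathbf g|^2 .$$

The variables $|\mathbf u_j^\dagger\mathbf g|^2$ are independent exponentials of mean one. For $x>0$, Lemma 5 gives $\Pr(Y_P>x\mid W)\ge e^{-V_P(x)}$, where

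$$V_P(x)=\frac{\nu^p\,\big(x-d_c^2(P,W)\big)_+^p}{p!\,\prod_j\cos^2\theta_j}.$$

Apply Corollary 1 in $W_{\mathbb C}$, and then Jensen's inequality over $W$:

$$\Pr\Big(\min_{P\in\mathcal C}Y_P>x\Big)\ge\mathrm E\exp\Big(-\sum_{P\in\mathcal C}V_P(x)\Big)\ge\exp\Big(-\sum_{P\in\mathcal C}\mathrm EV_P(x)\Big).\tag{7}$$

*3) The mean of $V_P$.* We claim that, for all $x>0$,

$$\mathrm EV_P(x)\le\kappa c\,x^{t/2}.\tag{8}$$

Put

$$C=\prod_{i=1}^p\frac{\Gamma(\frac\beta2(n-i+1))}{\Gamma(\frac\beta2(m-i+1))}.$$

Since $\frac\beta2(m-i+1)=\frac\beta2(q-i+1)+1$, formula (3) gives

$$\frac{\nu^pC}{\Gamma(1+t/2)}=c\prod_{i=1}^p\frac{\nu}{\frac\beta2(q-i+1)}=\kappa c.\tag{9}$$

If $m=n$, then $C=1$, $t/2=p$ and $V_P(x)=\nu^px^p/p!$. In this case (8) is an equality.

If $m<n$, use (2), with $d_c^2(P,W)=\|\mathbf Z\|^2$ and $\prod_j\cos^2\theta_j=\det(\mathbf I-\mathbf Z^\dagger\mathbf Z)$. The matrix $\mathbf Z$ has $2a$ real coordinates, where $a=\beta p(n-m)/2=t/2-p$. In the integral for $\mathrm EV_P(x)$, the determinant appears with exponent

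$$\tfrac\beta2(m-p+1)-2=\tfrac\beta2(q-p+1)-1 .$$

This is nonnegative because $p<q$, so that factor is at most one. Therefore

$$\mathrm EV_P(x)\le\frac{\nu^pC}{p!\,\pi^a}\int_{\mathbb R^{2a}}(x-\|\mathbf z\|^2)_+^p\,d\mathbf z=\frac{\nu^pC\,x^{a+p}}{\Gamma(a+p+1)} .$$

Since $a+p=t/2$, this and (9) prove (8).

*4) Integration.* Combining (6), (7) and (8),

$$D(\mathcal C)\ge\int_0^\infty e^{-\kappa cKx^{t/2}}\,dx=\Gamma\Big(1+\frac2t\Big)(\kappa cK)^{-2/t}.\qquad∎$$

### C. Proof of Theorem 3

*1) The upper bound.* Take $m=q$ in (2), so that $\mathbf Z$ has $t$ real coordinates. The ratio of its density to $e^{-\eta\|\mathbf Z\|^2}$ is a constant multiple of

$$\prod_{j=1}^p\big((1-x_j)_+\,e^{x_j}\big)^\eta,$$

where the $x_j$ are the eigenvalues of $\mathbf Z^\dagger\mathbf Z$. The function $(1-x)_+e^x$ is nonincreasing for $x\ge0$, so this ratio is nonincreasing along every ray from the origin.

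Let $T$ be a gamma variable with shape $t/2$ and scale $1$. Averaging over directions shows that the likelihood ratio of $\|\mathbf Z\|^2$ to $T/\eta$ is nonincreasing. Hence $\|\mathbf Z\|^2$ is stochastically at most $T/\eta$. Given $Q$, its squared distances to $K$ random codewords are independent copies of $\|\mathbf Z\|^2$. So $D_{\rm rand}(K)\le\omega_t(K)/\eta$.

*2) The lower bound.* By assumption, $k=\beta(n-q)/2$ is an integer. Apply Lemma 4 with $W=\mathbb L^n$, and put $Q=S^\perp$. Let $T_P=\sum_{j=1}^k\|\mathbf P^\dagger\mathbf g_j\|^2$. As in (6),

$$D(\mathcal C)\ge\frac2{\beta n}\,\mathrm E\min_{P\in\mathcal C}T_P .$$

Each $T_P$ is a gamma variable with shape $kp=t/2$ and scale $1$. It is also the squared norm of a linear image of $(\mathbf g_1,\dots,\mathbf g_k)$. Corollary 1 gives $\Pr(\min_PT_P>y)\ge\Pr(T>y)^K$. Integrating over $y$ yields $\mathrm E\min_PT_P\ge\omega_t(K)$. ∎

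## References

[1] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, 2008; arXiv:cs/0603039.

[2] W. Dai, B. Rider, and Y. Liu, "Unequal dimensional small balls and quantization on Grassmann manifolds," arXiv:0705.2278.

[3] N. Jindal, "Antenna combining for the MIMO downlink channel," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[4] R.-A. Pitaval, L. Wei, O. Tirkkonen, and J. Corander, "Volume of metric balls in high-dimensional complex Grassmann manifolds," arXiv:1508.00256.

[5] E. Riegler, H. Bölcskei, and G. Koliander, "Lossy compression of general random variables," arXiv:2111.12312.

[6] Y. Gordon, A. E. Litvak, C. Schütt, and E. Werner, "On the minimum of several random variables," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[7] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607.

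[8] D. Kunisky, "A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture," arXiv:2605.02023.

[9] M. L. Eaton, *Group Invariance Applications in Statistics*. IMS, 1989, ch. 7.

[10] P. J. Forrester, *Log-Gases and Random Matrices*. Princeton Univ. Press, 2010, ch. 3.

[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[12] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[13] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[14] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, 2001.

[15] F. Barthe and D. Cordero-Erausquin, "A Gaussian correlation inequality for plurisubharmonic functions," arXiv preprint, 2022.

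[16] J.-P. Serre, *Local Algebra*. Springer, 2000, ch. V.

[17] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," arXiv:1402.3018.

[18] G. Caviglia and S. Murai, "On Hilbert functions of general intersections of ideals," arXiv:1303.6030.

[19] B. Shiffman and S. Zelditch, "Random polynomials with prescribed Newton polytope," *J. Amer. Math. Soc.*, vol. 17, 2004.

[20] C. De Concini, D. Eisenbud, and C. Procesi, "Young diagrams and determinantal varieties," *Invent. Math.*, vol. 56, 1980.

[21] J. Faraut and A. Korányi, "Function spaces and reproducing kernels on bounded symmetric domains," *J. Funct. Anal.*, vol. 88, 1990.

[22] M. Keyl and R. F. Werner, "Estimating the spectrum of a density operator," *Phys. Rev. A*, vol. 64, 052311, 2001.
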